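\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\sign}{\operatorname{sign}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Adaptive Quantizers for Estimation:\\ A Short Proof of the Asymptotic Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given for the asymptotic performance of the estimator of Cabral Farias and Brossier, which follows a scalar parameter by centering a quantizer on its last estimate. A constant, a Wiener process and a Wiener process with drift are treated by the same argument. It is first shown, with a hyperbolic cosine as Lyapunov function, that the error is close in mean square to the output of a linear filter with independent inputs. Asymptotic unbiasedness, asymptotic normality and the three expressions for the mean squared error in terms of the quantized Fisher information are then deduced. No assumption is added on the noise or on the quantizer, and no theorem on stochastic approximation is invoked.
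\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ensors} with a limited communication rate can transmit only a few bits per measurement. When these bits are used to estimate a location parameter, their value depends on the position of the quantizer thresholds relative to that parameter. Since the parameter is unknown, it is natural to move the thresholds by feedback \cite{Papadopoulos}.

In \cite{Farias}, a recursive estimator with feedback of this kind was proposed for multiple bit quantizers. The main result of that work is that the estimator is asymptotically unbiased for a constant and that, with optimal gains and output levels, its mean squared error (MSE) is asymptotically
\begin{equation}\label{three}
\frac{1}{kI_q},\qquad \frac{\sigma_w}{\sqrt{I_q}},\qquad 3\left[\frac{|u_k|}{4I_q}\right]^{\frac23}
\end{equation}
for a constant, a Wiener process with increment variance $\sigma_w^2$ and a Wiener process with drift $u_k$, respectively. Here $I_q$ is the Fisher information of one quantized measurement. The derivation proves the stability of a mean differential equation and then takes three results from the general theory in \cite{Benveniste}: a central limit theorem (CLT) for decreasing gains, a diffusion approximation and a tracking approximation.

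For a constant, the estimator is a Robbins--Monro procedure \cite{Robbins}. In \cite{Chung}, such procedures were studied through recursions for their moments. The usual route to their limit law is to prove almost sure convergence, localize near the root and linearize there \cite{Hodges,Sacks,Fabian}. This route does not by itself give the MSE, because localization discards the rare large errors. Those errors are the difficulty here: the corrections are bounded, so the squared error does not contract at a uniform rate.

In \cite{Gadat,Costa}, large errors were controlled with a family of Lyapunov functions, each a power times an exponential, and moment bounds were obtained for gains decreasing more slowly than $1/k$. In \cite{Zhang}, a piecewise function, polynomial near the root and exponential far from it, gave moment bounds also for gains of order $1/k$ and for constant gains. These works are the closest to the present one in method. For binary observations, mean square convergence was derived from an estimate of the distribution tail in \cite{Ke}, and an efficient algorithm without projection was recently given in \cite{Efficient}. In \cite{LiWu}, exact second moments for small constant gains were obtained by matching the energy of invariant laws with that of an Ornstein--Uhlenbeck limit, for a fixed target and an unbounded mean correction.

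In the present work, the idea of a Lyapunov function that is quadratic at the origin and exponential at infinity is taken from \cite{Gadat,Costa,Zhang}. The function chosen is $\cosh(\lambda z)-1$, a classical potential in balancing problems \cite{Spencer}. The comparison with a linear recursion is also classical \cite{Hodges,Sacks}. The simplification comes from letting $\lambda$ be large. The contributions are the following.

\begin{itemize}
\item \emph{One function for both stability and linearization.} For large $\lambda$, the function contracts on the whole line at almost the exact local rate, and the squared nonlinearity is an arbitrarily small multiple of it. Thus a single bound on its mean replaces almost sure convergence, localization and separate estimates of tails or higher moments.
\item \emph{One argument for the three models.} Decreasing, constant and varying gains are handled by the same two scalar inequalities. Martingale limit theorems, invariant laws and diffusions are not needed. The only limit theorem used is the CLT for independent variables, and it plays no part in the MSE.
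\item \emph{Statements about the actual MSE.} The expressions (\ref{three}) are proved for the second moment of the error, from any initial condition. The approximations of \cite{Farias} are given a precise meaning.
\end{itemize}

Section II recalls the model. Section III defines the algorithm and states its performance. Section IV contains the proofs and the optimization of the output levels, section V deduces (\ref{three}) and the quantization losses, and section VI concludes.

\section{Problem statement}

The parameter and its measurements are
\begin{equation}
X_k=X_{k-1}+W_k,\qquad Y_k=X_k+V_k,\qquad k\ge1,
\end{equation}
where $X_0$ is deterministic, $W_k\sim\mathcal N(u_k,\sigma_w^2)$, and all the variables $W_k$ and $V_k$ are independent. The three models are
\begin{itemize}
\item \emph{Constant}: $u_k=0$ and $\sigma_w=0$.
\item \emph{Wiener process}: $u_k=0$ and $\sigma_w$ is small.
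\item \emph{Wiener process with drift}: the deterministic sequence $u_k$ and $\sigma_w$ are both small.
\end{itemize}

The $V_k$ are copies of a variable $V$ with distribution function $F$. The assumptions below are those of \cite{Farias}.

\emph{Assumptions (on the noise)}:
\begin{itemize}
\item[A1.] $F$ satisfies a Lipschitz condition on bounded intervals.
\item[A2.] $V$ has a density $f$.
\item[A3.] $f$ is even and strictly decreasing on $[0,\infty)$.
\end{itemize}

It follows that $f$ is positive and bounded. It need not be continuous; at a jump, its value is taken to be the average of the two one-sided limits. No moment of $V$ is assumed to exist.

\emph{Assumptions (on the quantizer)}:
\begin{itemize}
\item[A4.] There are $N_I=2n$ quantization intervals.
\item[A5.] The thresholds, measured from the offset, are $\pm t_i$, where $0=t_0<t_1<\dots<t_n=\infty$.
\end{itemize}

The input gain of \cite{Farias} is absorbed in the thresholds, so that $t_i=\tau_i\Delta$ in the notation used there.

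\section{General algorithm}

Starting from any real $\hat X_0$, and with deterministic gains $\gamma_k>0$, the estimate is
\begin{equation}\label{algo}
\hat X_k=\hat X_{k-1}+\gamma_k\psi\bigl(Y_k-\hat X_{k-1}\bigr).
\end{equation}

\emph{Assumption (on the output levels)}:
\begin{itemize}
\item[A6.] $\psi(y)=\eta_i\sign(y)$ for $t_{i-1}\le|y|<t_i$, with $\eta_i>0$.
\end{itemize}

The levels need not increase with $i$. The error $e_k=\hat X_k-X_k$ satisfies
\begin{equation}\label{error}
\begin{aligned}
e_k&=e_{k-1}+\gamma_k\psi_k-W_k,\\
\psi_k&=\psi(V_k+W_k-e_{k-1}).
\end{aligned}
\end{equation}
Let $F_d[i]=F(t_i)-F(t_{i-1})$ and $f_d[i]=f(t_{i-1})-f(t_i)$, with $f(\infty)=0$. Both are positive by A3. The performance will be expressed through
\begin{equation}\label{aR}
a=2\sum_{i=1}^n\eta_if_d[i],\qquad R=2\sum_{i=1}^n\eta_i^2F_d[i].
\end{equation}
The constant $a$ is denoted $-h_{\hat x}$ in \cite{Farias}. Note that $\psi(V)$ has mean zero and variance $R$.

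\subsection{Constant $X_k$}

\begin{theorem}\label{thconst}
Let $X_k$ be constant and $\gamma_k=\gamma/k$. For every $\gamma>0$, $\esp e_k^2\to0$, so the estimator is asymptotically unbiased. If $2a\gamma>1$, then
\begin{equation}\label{sinf}
k\,\esp e_k^2\to\sigma_\infty^2=\frac{\gamma^2R}{2a\gamma-1}
\end{equation}
and $\sqrt k\,e_k$ converges in law to $\mathcal N(0,\sigma_\infty^2)$.
\end{theorem}

\subsection{Wiener process with or without drift}

For a moving parameter, the predicted bias, variance and MSE are
\begin{equation}\label{pred}
\mu_k=-\frac{u_k}{a\gamma_k},\quad
v_k=\frac{\gamma_k^2R+\sigma_w^2}{2a\gamma_k},\quad
P_k=\mu_k^2+v_k.
\end{equation}
They describe a regime in which the error is small and the predictions change little during the memory of the algorithm, which is of order $1/\gamma_k$. Precisely, the model and the gains will be called \emph{$\delta$-slow} if $\sum\gamma_k=\infty$ and, for all large $k$,
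\begin{equation}\label{slow}
\begin{gathered}
P_k\le\delta,\qquad |\mu_k-\mu_{k-1}|\le\delta\gamma_k\sqrt{P_k},\\
|v_k-v_{k-1}|\le\delta\gamma_kP_k.
\end{gathered}
\end{equation}
When the gain and the drift are constant, this only says that $P_k\le\delta$.

In this setting, $o(1)$ denotes a sequence whose absolute value has an upper limit, as $k\to\infty$, of at most $\omega(\delta)$. The function $\omega$ depends only on $f$ and $\psi$ and tends to zero with $\delta$. Thus the steady state is reached before the small parameter limit is taken.

\begin{theorem}\label{thtrack}
If the model and the gains are $\delta$-slow, then
\begin{equation}
\esp e_k=\mu_k+o(1)\sqrt{P_k},\qquad \esp e_k^2=(1+o(1))P_k,
\end{equation}
and the law of $(e_k-\mu_k)/\sqrt{P_k}$ is at L\'evy distance $o(1)$ from $\mathcal N(0,v_k/P_k)$.
\end{theorem}

Both theorems will be obtained by comparing $e_k$ with the output of a linear filter driven by the same noises:
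\begin{equation}\label{filter}
\ell_k=(1-a\gamma_k)\ell_{k-1}+\gamma_k\psi(V_k)-W_k,\qquad \ell_0=0.
\end{equation}
This output is a sum of independent variables, in which $\psi(V_j)$ has the weight $c_{jk}=\gamma_j\prod_{i=j+1}^k(1-a\gamma_i)$. Two tasks remain:
\begin{enumerate}
\item \emph{Linearization}: to show that $e_k-\ell_k$ is negligible in mean square.
\item \emph{Evaluation}: to find the mean and the variance of $\ell_k$.
\end{enumerate}

\section{Asymptotic performance and adaptive algorithm design}

In this section, the Lyapunov function is introduced first. The two tasks above are then carried out, and finally the output levels are optimized.

\subsection{Lyapunov function}

Let $g(z)=-\esp\psi(V-z)$ be the mean restoring force at error $z$. It is odd by symmetry. Since $\psi$ has finitely many jumps and $f$ is bounded, there is a constant $L$ such that
\begin{equation}\label{lip}
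\esp|\psi(V-z)-\psi(V-z')|\le L|z-z'|.
\end{equation}
In particular, $|g(z)|\le L|z|$. For $z>0$,
\begin{align*}
g(z)&=\sum_{i=1}^n\eta_i\int_{t_{i-1}}^{t_i}[f(y-z)-f(y+z)]\,dy\\
&=\sum_{i=1}^n\eta_i\bigl[\prob(|V-t_{i-1}|<z)-\prob(|V-t_i|<z)\bigr].
\end{align*}
The integrands are nonnegative by A3, the brackets in the second line telescope, and $\prob(|V-t|<z)/z\to2f(t)$ as $z\to0$. Therefore
\begin{equation}\label{gfacts}
g(z)\ge\prob(|V|<z)\min_i\eta_i,\qquad \lim_{z\to0}\frac{g(z)}{z}=a.
\end{equation}

The Lyapunov function is
\begin{equation}\label{Phi}
\Phi(z)=\frac{\cosh(\lambda z)-1}{\lambda^2}\ \ge\ \frac{z^2}{2}+\frac{\lambda^2z^4}{24}.
\end{equation}

\begin{lemma}\label{lemcosh}
For every $\varepsilon>0$ there is $\lambda>0$ such that, for all real $z$,
\begin{align}
\Phi'(z)g(z)&\ge(2a-\varepsilon)\Phi(z),\label{contract}\\
[g(z)-az]^2&\le\varepsilon\,\Phi(z).\label{dominate}
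\end{align}
\end{lemma}

\begin{IEEEproof}
It suffices to treat $\varepsilon\le1$ and $z>0$. Note that
\[
\frac{\Phi'(z)}{\Phi(z)}=\lambda\coth\frac{\lambda z}{2}\ge\max\left(\frac2z,\lambda\right).
\]
Choose $z_0>0$ such that $|g(z)-az|\le\varepsilon z/2$ on $(0,z_0]$. On this interval both inequalities hold for every $\lambda$, because $\Phi'/\Phi\ge2/z$ and $\Phi\ge z^2/2$. For $z>z_0$, (\ref{gfacts}) and (\ref{Phi}) give
\[
\frac{\Phi'g}{\Phi}\ge\lambda\,\prob(|V|<z_0)\min_i\eta_i,\quad
\frac{(g-az)^2}{\Phi}\le\frac{24(L+a)^2}{\lambda^2z_0^2},
\]
so both hold when $\lambda$ is large.
\end{IEEEproof}

Inequality (\ref{contract}) contains the global stability of the mean equation $\dot z=-\gamma g(z)$ shown in \cite{Farias}. Here it will be applied directly to the random recursion.

\subsection{Linearization of the error}

Recursive inequalities will be solved with the following form of Chung's lemma \cite{Chung}.

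\begin{lemma}\label{lemchung}
Let $x_k\ge0$, $r_k>0$, $B\ge0$, $0\le\kappa<c$ and $\sum\gamma_k=\infty$. Suppose that, for all large $k$, $c\gamma_k\le1$, $r_{k-1}\le(1+\kappa\gamma_k)r_k$ and
\[
x_k\le(1-c\gamma_k)x_{k-1}+B\gamma_kr_k.
\]
Then $\limsup x_k/r_k\le B/(c-\kappa)$.
\end{lemma}

\begin{IEEEproof}
For large $k$, the sequence $y_k=x_k/r_k-B/(c-\kappa)$ satisfies $y_k\le[1-(c-\kappa)\gamma_k]y_{k-1}$. These factors are nonnegative and their product tends to zero.
\end{IEEEproof}

In the next statement, $r_k$ represents the order of magnitude of the MSE.

\begin{proposition}\label{prop}
Let $0\le\kappa<2a$. There are a constant $C=C(f,\psi,\kappa)$ and, for each $\varepsilon>0$, a number $\delta_0=\delta_0(f,\psi,\kappa,\varepsilon)>0$ with the following property. If $\sum\gamma_k=\infty$ and, for all large $k$,
\begin{equation}\label{scale}
\gamma_k+\frac{\sigma_w^2}{\gamma_k}+\frac{u_k^2}{\gamma_k^2}\le r_k\le\delta_0,\quad r_{k-1}\le(1+\kappa\gamma_k)r_k,
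\end{equation}
then, for all large $k$,
\begin{equation}\label{concl}
\begin{gathered}
\esp e_k^2\le Cr_k,\qquad \esp(e_k-\ell_k)^2\le C\varepsilon r_k,\\
\max_{j\le k}c_{jk}^2\le\varepsilon r_k.
\end{gathered}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Put $\theta=(2a-\kappa)/4$. It may be assumed that $\varepsilon\le\theta$. Take $\lambda$ from Lemma \ref{lemcosh}, and then
\[
\delta_0\le\min\left(1,\ 1/\lambda,\ \varepsilon^2,\ \theta/a^2\right).
\]
Throughout, $k$ is large, and $C$ denotes constants depending only on $f$, $\psi$ and $\kappa$. It is essential that they do not depend on $\lambda$ or $\varepsilon$. The choice of $\delta_0$ ensures that $2a\gamma_k\le1$, $r_{k-1}\le2r_k$, $r_k\le\sqrt{r_k}\le\varepsilon$ and
\begin{equation}\label{square}
(1-a\gamma_k)^2\le1-(2a-\theta)\gamma_k.
\end{equation}

Let $\esp_{k-1}$ be the expectation given all the noises up to time $k-1$, and write $z=e_{k-1}$. By (\ref{scale}), $|u_k|\le\gamma_k\sqrt{r_k}$, and each of $\gamma_k$, $\sigma_w$ and $|u_k|$ is at most $\sqrt{\gamma_kr_k}\le r_k$. Hence $\esp|W_k|\le2r_k$, and (\ref{lip}) gives
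\begin{equation}\label{cond}
\begin{aligned}
|\esp_{k-1}\psi_k+g(z)|&\le Cr_k,\\
\esp_{k-1}|\psi_k-\psi(V_k)|&\le C(|z|+r_k).
\end{aligned}
\end{equation}

\emph{1) Size of the error.} The increment $\xi=\gamma_k\psi_k-W_k$ satisfies $|\xi|\le\sqrt{\gamma_kr_k}\,(C+|Z|)$, where $Z$ is standard Gaussian and independent of the past. Since $\lambda\sqrt{\gamma_kr_k}\le1$, this bound and (\ref{cond}) yield
\begin{align*}
\esp_{k-1}\bigl[\xi^2\exp(\lambda|\xi|)\bigr]&\le C\gamma_kr_k,\\
|\esp_{k-1}\xi+\gamma_kg(z)|&\le C\gamma_k\sqrt{r_k}.
\end{align*}
Write $\Phi$ and $\Phi'$ for the values at $z$. By Taylor's formula and the inequality $\cosh(x+y)\le\exp(|y|)\cosh x$,
\[
\Phi(z+\xi)\le\Phi+\Phi'\xi+\tfrac12(1+\lambda^2\Phi)\,\xi^2\exp(\lambda|\xi|).
\]
Moreover, $|\Phi'|=\sqrt{2\Phi+\lambda^2\Phi^2}\le\sqrt{2\Phi}+\lambda\Phi$. Using (\ref{contract}),
\begin{align*}
\esp_{k-1}\Phi(e_k)\le{}&[1-(2a-\theta)\gamma_k]\Phi+C\gamma_kr_k\\
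&+C\gamma_k\sqrt{r_k\Phi}+C\gamma_k(\lambda\sqrt{r_k}+\lambda^2r_k)\Phi.
\end{align*}
In the second line, $C\sqrt{r_k\Phi}\le\theta\Phi+C^2r_k/(4\theta)$, and the last term is at most $\theta\gamma_k\Phi$ after a further reduction of $\delta_0$. Thus
\[
\esp\Phi(e_k)\le[1-(2a-3\theta)\gamma_k]\,\esp\Phi(e_{k-1})+C\gamma_kr_k.
\]
These means are finite, as $e_k$ is the sum of a bounded variable and a Gaussian one. Since $2a-3\theta=\kappa+\theta$, Lemma \ref{lemchung} gives
\begin{equation}\label{size}
\tfrac12\esp e_k^2\le\esp\Phi(e_k)\le Cr_k.
\end{equation}

\emph{2) Distance to the filter.} The motion $W_k$ cancels when (\ref{filter}) is subtracted from (\ref{error}). With $d_k=e_k-\ell_k$,
\[
d_k=(1-a\gamma_k)d_{k-1}+\gamma_k\zeta,\qquad \zeta=\psi_k-\psi(V_k)+az.
\]
By (\ref{cond}), $\bar\zeta=\esp_{k-1}\zeta$ is within $Cr_k$ of $az-g(z)$. Hence (\ref{dominate}), (\ref{cond}), (\ref{size}) and the boundedness of $\psi$ give
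\begin{align*}
\esp\bar\zeta^2&\le2\varepsilon\,\esp\Phi(z)+Cr_k^2\le C\varepsilon r_k,\\
\esp\zeta^2&\le C\bigl(\esp|z|+r_k+\esp z^2\bigr)\le C\sqrt{r_k}\le C\varepsilon.
\end{align*}
Expand $d_k^2$ and use (\ref{square}), $\gamma_k\le r_k$ and $2|d_{k-1}\bar\zeta|\le\theta d_{k-1}^2+\bar\zeta^2/\theta$. The result is
\[
\esp d_k^2\le[1-(2a-2\theta)\gamma_k]\,\esp d_{k-1}^2+C\varepsilon\gamma_kr_k,
\]
and Lemma \ref{lemchung} gives $\esp d_k^2\le C\varepsilon r_k$.

\emph{3) Weights.} By (\ref{scale}) and (\ref{square}), $y_k=\max_jc_{jk}^2/r_k$ satisfies $y_k\le\max\{(1-\theta\gamma_k)y_{k-1},\varepsilon\}$. Since $\sum\gamma_k=\infty$, eventually $y_k\le\varepsilon$.
\end{IEEEproof}

\subsection{Asymptotic unbiasedness, MSE and distribution}

Only the filter remains to be studied. Its mean $m_k$ and its variance $s_k$ start from zero and satisfy
\begin{equation}\label{ms}
\begin{aligned}
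m_k&=(1-a\gamma_k)m_{k-1}-u_k,\\
s_k&=(1-a\gamma_k)^2s_{k-1}+\gamma_k^2R+\sigma_w^2.
\end{aligned}
\end{equation}
Its law is given by the bounded case of Lindeberg's CLT \cite[Sec. 27]{Billingsley}, in the following form. Consider sums of independent centered variables, with bounded total variance, in which each term is either Gaussian or at most $b$ in absolute value. As $b\to0$, the L\'evy distance from such a sum to the centered Gaussian law of the same variance tends to zero uniformly. By the last bound in (\ref{concl}), this applies to $(\ell_k-m_k)/\sqrt{r_k}$, with $b=\sqrt\varepsilon\max_i\eta_i$, whenever $s_k=O(r_k)$.

\begin{IEEEproof}[Proof of Theorem \ref{thconst}]
Take $0<p\le1$ with $p<2a\gamma$, and take $\kappa$ with $p/\gamma<\kappa<2a$. For $r_k=\gamma k^{-p}$, one has $r_{k-1}/r_k\le1+p/(k-1)$. Thus (\ref{scale}) holds for large $k$, whatever the value of $\delta_0$, and $\esp e_k^2=O(k^{-p})\to0$.

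If $2a\gamma>1$, take $p=1$. As $\varepsilon$ is arbitrary, $k\,\esp(e_k-\ell_k)^2\to0$. Here $m_k=0$, and substitution shows that $\sigma_\infty^2/k$ satisfies the recursion for $s_k$ up to an error $O(k^{-3})$. Lemma \ref{lemchung} therefore applies to $|s_k-\sigma_\infty^2/k|$, with $\kappa<c<2a$ and every $B>0$. Hence $ks_k\to\sigma_\infty^2$. This proves (\ref{sinf}), and the CLT gives the limit law.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thtrack}]
Take $\kappa=a/2$ and $r_k=KP_k$, where $K=\max(2a/R,2a,a^2)$. The first inequality in (\ref{scale}) holds by (\ref{pred}). For small $\delta$ and large $k$, (\ref{slow}) gives $\gamma_k\le r_k\le K\delta$ and
\[
P_{k-1}\le(1+4\delta\gamma_k)P_k\le(1+\kappa\gamma_k)P_k.
\]
Thus Proposition \ref{prop} applies with any given $\varepsilon$ once $\delta$ is small enough, and $\esp(e_k-\ell_k)^2=o(1)P_k$.

The recursions (\ref{ms}) can be written as
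\begin{align*}
m_k-\mu_k&=(1-a\gamma_k)(m_{k-1}-\mu_k),\\
s_k-v_k&=(1-a\gamma_k)^2(s_{k-1}-v_k)+a^2\gamma_k^2v_k.
\end{align*}
By (\ref{slow}), Lemma \ref{lemchung} applies with $c=a$ to $|m_k-\mu_k|$, with scale $\sqrt{P_k}$ and $B=\delta$. It also applies with $c=a$ to $|s_k-v_k|$, with scale $P_k$ and $B=(1+a^2K)\delta$. Hence
\[
m_k=\mu_k+o(1)\sqrt{P_k},\qquad s_k=v_k+o(1)P_k.
\]
Together with the CLT, this proves the three assertions for $\ell_k$. They pass to $e_k$ because $\esp(e_k-\ell_k)^2=o(1)P_k$.
\end{IEEEproof}

\subsection{Optimal quantizer parameters}

The remaining optimizations are elementary and are the same as in \cite{Farias}. It will be seen in section V that, in each model, the MSE for the best gain is an increasing function of $R/a^2$. The Cauchy--Schwarz inequality applied to (\ref{aR}) gives
\begin{equation}\label{CS}
\frac{R}{a^2}\ge\frac1{I_q},\qquad I_q=2\sum_{i=1}^n\frac{f_d^2[i]}{F_d[i]},
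\end{equation}
with equality exactly when the levels are proportional to
\begin{equation}\label{levels}
\eta_i^\star=\frac{f_d[i]}{F_d[i]}.
\end{equation}
These levels are positive, so A6 holds, and they give $a=R=I_q$. The quantity $I_q$ is the Fisher information of the quantizer output when the offset equals the parameter.

\section{Results}

The gain is now optimized for each model. When the Fisher information $I_c$ of an unquantized measurement exists, the losses are expressed through $L_q=10\log_{10}(I_c/I_q)$, using the same reference values as in \cite{Farias}.

\subsection{Constant $X_k$}

Since $2a\gamma-1\le a^2\gamma^2$, the minimum of (\ref{sinf}) is $R/a^2$, reached at $\gamma=1/a$. With the levels (\ref{levels}),
\begin{equation}
\gamma_k^\star=\frac1{kI_q},\qquad k\,\esp e_k^2\to\frac1{I_q}.
\end{equation}
In this case the filter is simply $\ell_k=(kI_q)^{-1}\sum_{j\le k}\psi(V_j)$, the normalized mean score of a quantizer centered on the true parameter. Relative to the Cram\'er--Rao bound $1/(kI_c)$, the asymptotic loss is $L_q$.

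\subsection{Wiener process}

For a constant gain, $P_k=(\gamma^2R+\sigma_w^2)/(2a\gamma)$. Its minimum is $\sigma_w\sqrt R/a$, reached at $\gamma=\sigma_w/\sqrt R$, and Theorem \ref{thtrack} applies with $\delta$ equal to this minimum. With the levels (\ref{levels}), as $\sigma_w\to0$,
\begin{equation}
\gamma^\star=\frac{\sigma_w}{\sqrt{I_q}},\qquad \esp e_k^2=(1+o(1))\frac{\sigma_w}{\sqrt{I_q}}.
\end{equation}
The reference value is $\sigma_w/\sqrt{I_c}$, the small $\sigma_w$ form of the Bayesian Cram\'er--Rao bound. The asymptotic loss is therefore $L_q/2$.

\subsection{Wiener process with drift}

When the term in $\sigma_w^2$ is left out, $P_k$ becomes the expression minimized in \cite{Farias}. By the inequality of arithmetic and geometric means,
\begin{equation}\label{amgm}
\frac{u_k^2}{a^2\gamma_k^2}+\frac{\gamma_kR}{2a}\ge3\left[\frac{|u_k|R}{4a^2}\right]^{\frac23},
\end{equation}
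with equality at $\gamma_k=[4u_k^2/(aR)]^{1/3}$.

This approximation concerns a drift that is small, dominates the random motion and varies slowly. These conditions are not quantified in \cite{Farias}. Here they are stated with a small parameter $\rho$: for all large $k$,
\begin{equation}\label{regime}
\begin{gathered}
0<|u_k|\le\rho,\qquad \sigma_w\le\rho|u_k|^{2/3},\\
|u_k-u_{k-1}|\le\rho|u_k|^{5/3}.
\end{gathered}
\end{equation}
They cover a small constant drift with $\sigma_w=|u_k|$, which is the case simulated in \cite{Farias}. They also cover $u_k=\nu U(\nu k)$ with $\sigma_w=O(\nu)$ and $\nu\to0$, for any Lipschitz function $U$ lying between two positive constants.

Under (\ref{regime}) and with the above gain, $u_{k-1}/u_k=1+O(\rho\gamma_k)$. The gain, $\mu_k$ and the two terms of $v_k$ are constant multiples of powers of $|u_k|$, so each changes in one step by a factor $1+O(\rho\gamma_k)$. In particular, $1/\gamma_k$ has bounded increments and $\sum\gamma_k=\infty$. Also, $P_k$ equals the right side of (\ref{amgm}) times $1+O(\rho^2)$. Hence (\ref{slow}) holds with $\delta=O(\rho^{2/3})$. With the levels (\ref{levels}), as $\rho\to0$,
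\begin{equation}\label{drift}
\gamma_k^\star=\left[\frac{4u_k^2}{I_q^2}\right]^{\frac13},\quad
\esp e_k^2=(1+o(1))\,3\left[\frac{|u_k|}{4I_q}\right]^{\frac23}.
\end{equation}

Neither of the last two conditions in (\ref{regime}) can be simply dropped. If $u_k=u$ and $\sigma_w=u^{2/3}$, Theorem \ref{thtrack} shows that the omitted term has the same order as (\ref{drift}). If $u_k=(-1)^ku$ and $\sigma_w=u$, the gain is a constant $\gamma$ and Proposition \ref{prop} still applies with $r_k=KP_k$. However, (\ref{ms}) now gives $|m_k|\to u/(2-a\gamma)$, which is negligible. As $u\to0$, the steady state MSE is then equivalent to $\gamma R/(2a)$, only two thirds of (\ref{drift}).

The reference value is $3[|u_k|/(4I_c)]^{2/3}$, so the asymptotic loss is $2L_q/3$. In \cite{Farias}, this value is introduced as the approximate MSE of a recursion using unquantized measurements. It serves here only as the reference for the loss, and that recursion is not analyzed.

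\section{Conclusions}

In this work, the asymptotic performance of the adaptive quantized estimator was proved directly, under the original assumptions on the noise and on the quantizer. The proof rests on two pointwise inequalities for a hyperbolic cosine with a large parameter. The first bounds the size of the error, and the second turns that bound into a mean square approximation by a linear filter. The bias, the MSE and the limit law for the three parameter models are then those of the filter.

The gains were taken to be deterministic, as in the performance analysis of \cite{Farias}. When the drift or the noise scale is estimated together with the parameter, the gains or the thresholds become random, and the extension of the argument to that case is left for future work.

\end{document}
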